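# Near-tight sampling bounds for statewise best feasible action selection in finite-horizon constrained reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract** A common rule in constrained reinforcement learning selects, at every state, the most valuable action whose probability of a later violation is below a threshold. We bound the number of simulator calls needed to find this action at the initial state. The horizon is fixed, returns are bounded, the state space is unrestricted, and the simulator can be restarted from visited states. We introduce a Bellman-type equation for budgets that extends the inverse-square rule of optimal computing budget allocation (OCBA) to many stages. For finite profiles of transitions and gaps, it gives the worst-case budget up to logarithmic factors and a constant rescaling of the gaps. Suppose next that the initial gap is at least $\varepsilon$ and that the gaps of the $D$ later stages obey a fixed margin condition with exponent $\alpha$. Up to logarithmic factors, the optimal budget is then $\varepsilon^{-2}$ exactly when $D\le\alpha$. Beyond this depth its exponent grows geometrically, and for $\alpha=1$ the budget is $\varepsilon^{-2^D}$. In an explicit seven-stage example, success probability $7/8$ takes more than $10^{34}$ calls for every threshold between 8% and 12%.

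**Keywords** constrained reinforcement learning, sampling efficiency, optimal computing budget allocation, nested simulation, minimax lower bound

## 1 Introduction

Constrained Markov decision processes (CMDPs) [1] describe control tasks in which performance must be balanced against the probability of failure. When both quantities can only be evaluated by simulation, the number of simulator calls is the main cost of a decision.

A probability constraint can be imposed once, at the initial state. It can also be imposed at every state, by discarding the actions whose risk exceeds a threshold [2, 3]. Liu and Jia [4] take the second route. They maximize the action value subject to a bound on a constraint value, and derive an OCBA rule [5] for the probability of correct selection (PCS). Their rule treats one state and one backup, and assigns samples in proportion to inverse squared gaps.

This article asks how far the sampling efficiency of such selection can be improved over a whole episode. The risk of an action depends on the actions selected later. A small change in a later value can switch a later action and change its risk by a constant, so the selection problems are nested discontinuously. The resulting iteration can be unstable in cyclic models [6]. We use a finite horizon, where the target is well defined and the difficulty is purely statistical.

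Sample complexity bounds for tabular chance-constrained models depend on the number of states [7]. Without constraints, sparse sampling removes this dependence [8]. The work closest to ours is in nested simulation. For one inner threshold decision with a bounded gap density, the cost of accuracy $\varepsilon$ was reduced from $\varepsilon^{-3}$ [9] to $\varepsilon^{-5/2}$ [10], and then to $\varepsilon^{-2}\log^2(1/\varepsilon)$ by Giles and Haji-Ali [11]; see also [12]. For one inner decision with a uniform gap, Lee and Valiant [13] proved matching bounds for fully adaptive sampling. The triply nested problem of [14] has a threshold only at the outermost level.

At arbitrary depth, the available multilevel results concern continuous nonlinearities [15, 16]. In particular, Syed and Wang [16] come arbitrarily close to the exponent 2 at every fixed depth for Lipschitz functions. We know of no earlier matching bounds with a threshold decision at every level. Our results show that, in this setting, the near-Monte Carlo rate of [11] already fails with two inner decisions.

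Several of our tools are borrowed. The estimator uses randomized truncation, as in Rhee and Glynn [17], applied here to the running time of nested decisions. The hard instances use broadcasting on trees [18]. With uniform gaps, they resemble the gap-majority compositions of query complexity [19]. Margin conditions come from classification [20] and from the study of action gaps [21].

We make three contributions.

- We give a budget equation and prove that it governs the worst-case budget, up to logarithmic factors and a constant rescaling of the gaps. The lower bound covers all adaptive methods and every finite profile with positive gaps (Theorem 1). The algorithm needs no knowledge of the gaps or of the profile (Theorem 2).
- We determine the optimal exponent for every fixed depth and every margin exponent (Theorem 3). Only logarithmic factors and constants are left open.
- We construct two models with explicit constants that need a budget doubly exponential in the horizon, simultaneously for an interval of thresholds (Theorem 4).

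Section 2 fixes the model. Section 3 contains the general bounds and the algorithm, Section 4 gives the example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Constrained reinforcement learning

There are stages $t=0,\dots,D$ with $D\ge1$, standard Borel state spaces $\mathcal S_t$, an initial state $s_0$, and $K\ge2$ actions. A simulator call at $(s,a)$, with $s\in\mathcal S_t$, returns an independent sample $(r,h,s')$. Here $r\ge0$ is the reward, $h\in\{0,1\}$ signals a violation, and $s'\in\mathcal S_{t+1}\cup\{\partial\}$.

The symbol $\partial$ ends the episode, and it always occurs when $h=1$ or $t=D$. The total reward along any path is at most 1. Terms attached to stages after the end of an episode are zero.

Fix a discount $\gamma\in(0,1]$ and a threshold $\eta\in(0,1/2]$. Working backward, define

$$Q(s,a)=\mathbb E[r+\gamma V(s')],\qquad Q_H(s,a)=\mathbb E[h+V_H(s')].\tag{1}$$

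An action is *feasible* if $Q_H(s,a)\le\eta$. The *best action* $b(s)$ maximizes $Q(s,\cdot)$ over the feasible actions, or minimizes $Q_H(s,\cdot)$ if there are none. Ties are broken by index. We set

$$V(s)=Q(s,b(s)),\qquad V_H(s)=Q_H(s,b(s)).\tag{2}$$

This is the fixed point of the backup and selection rule in [4, Eqs. (12), (16), (65)].

A method with budget $N$ makes at most $N$ adaptive calls and outputs an action. Its PCS is the probability that this action is $b(s_0)$. Our lower bounds allow calls at arbitrary states. Our algorithm calls only $s_0$ and states that the simulator has returned.

### 2.2 Optimal computing budget allocation

The rules in [4] allocate samples in proportion to $(\sigma/\delta)^2$, where $\sigma$ is a standard deviation and $\delta$ is a difference to be resolved. Accordingly, let the *gap* $\Delta(s)$ be the smallest of the following numbers:

- $|Q_H(s,a)-\eta|$, for all $a$;
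- $Q(s,b(s))-Q(s,a)$, for feasible $a\ne b(s)$;
- $Q_H(s,a)-Q_H(s,b(s))$, for $a\ne b(s)$, if no action is feasible.

These definitions apply to any array of action values and constraint values. They immediately give the following stability property.

**(S)** If an array has gap $\Delta>2w$, then every array within $w$ of it, entrywise, has the same best action and has gap at least $\Delta-2w$.

We also use the Bretagnolle–Huber inequality [22, Theorem 14.2]. For probability measures $\mathbb P,\mathbb P'$ and any event $E$,

$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb P,\mathbb P')\}.\tag{3}$$

## 3 Methodology

### 3.1 A budget equation

A *profile* $(P,d)$ records how often states with a given gap can be reached. It consists of:

- type spaces $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_D$ and finitely many controls;
- sub-probability kernels $P(\cdot\mid x,a)$ from $\mathcal X_t$ to $\mathcal X_{t+1}$;
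- a function $d$ from types to $[0,1]$.

The profile is *finite* if it has finitely many types. A model *conforms* to $(P,d)$ if there is a stage-preserving map $\varphi$ from states to types with two properties. First, $\Delta(s)\ge d(\varphi(s))$. Second, for every $(s,a)$ there is a control $a'$ such that

$$\Pr\{s'\ne\partial,\ \varphi(s')\in E\mid s,a\}\le P(E\mid\varphi(s),a')\quad\text{for all }E.$$

Every model conforms to its own profile, given by its transition kernel and $d=\Delta$.

Define budgets backward in time. For $x\in\mathcal X_t$ and $B>0$, put

$$F_x(B)=\frac1{\sqrt B}\Big(1+\max_\pi\mathbb E^\pi_x\sum_{u=t+1}^D\sqrt{n(x_u)\wedge B}\Big),\qquad n(x)=\inf\{B:F_x(B)\le d(x)\}.\tag{4}$$

The maximum is over policies of the profile, and it is attained by a deterministic Markov policy. We use $\inf\emptyset=\infty$.

The function $F_x$ is continuous and strictly decreasing, while $\sqrt B\,F_x(B)$ is nondecreasing. Hence $n(x)\ge1$, and $F_x(B)\le d(x)$ holds exactly when $B\ge n(x)$. A finite $n(x)$ solves the *budget equation*

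$$d(x)\sqrt{n(x)}=1+\max_\pi\mathbb E^\pi_x\sum_{u>t}\sqrt{n(x_u)\wedge n(x)}.\tag{5}$$

At the last stage this is the inverse-square rule $n=d^{-2}$. At earlier stages, later budgets enter through their square roots and are capped at the current budget. We write $n_\lambda$ for the budgets obtained when $d$ is replaced by $\lambda d$.

### 3.2 A lower bound for all sampling methods

Throughout, let $c_0=\eta/(32(D+1))$.

**Theorem 1.** Let $(P,d)$ be a finite profile with $d>0$. For every method with budget $N$, there is a finite model that conforms to $(P,c_0d)$ and on which

$$1-\mathrm{PCS}\ge\frac15\exp\Big(-\frac{N}{32\,n(x_0)}\Big).\tag{6}$$

The number of states of this model may depend on $N$.

*Proof.* We build a random model and bound the information that one call provides about its best initial action.

*Step 1: the tree.* All budgets are finite. For a type $x$, let $\pi_x$ attain the maximum in (5), and let $p_x(y)$ be its probability of visiting type $y$ from $x$. Put

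$$\kappa(x,y)=\min\{1,\sqrt{n(y)/n(x)}\},\qquad \delta(x)=2c_0d(x).$$

For $x\in\mathcal X_t$, Eq. (5) reads

$$d(x)=n(x)^{-1/2}+\sum_{u>t}\ \sum_{y\in\mathcal X_u}p_x(y)\kappa(x,y).$$

Call $x$ a *leaf type* if $n(x)^{-1/2}\ge d(x)/(D+1)$. Otherwise, fix a stage $u(x)>t$ such that

$$\sum_{y\in\mathcal X_{u(x)}}p_x(y)\kappa(x,y)\ge\frac{d(x)}{D+1}.\tag{7}$$

From now on, sums over $y$ run over $\mathcal X_{u(x)}$.

Start with a root node of type $x_0$. Each node $v$ of non-leaf type $x$ has $M$ children of every type in $\mathcal X_{u(x)}$. It also has one private *relay* for each type at a stage strictly between its own stage and $u(x)$. The nodes and relays are the states of the model. Every node $v$ carries a hidden label $z_v\in\{-1,1\}$.

*Step 2: the transitions.* The action *stop* ends the episode with no reward and no violation. The action *go* earns $1/(D+1)$. Any further action violates the constraint surely and earns nothing.

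At a leaf $v$ of type $x$, go violates the constraint with probability $\eta-z_v\delta(x)$ and ends the episode in either case.

At a non-leaf $v$ of type $x$, and at its relays, go draws the next type from $P$ under $\pi_x$. It moves to the relay of that type or, on reaching stage $u(x)$, to a uniformly chosen child of that type. These transition probabilities are halved on the step that leaves $v$. They are halved again on the step that enters stage $u(x)$, giving a factor $1/4$ if the two steps coincide. At $v$ itself, go also causes a violation with probability

$$\eta-\tfrac18\sum_yp_x(y)(\eta-\delta(y))\in[0,\eta].$$

All remaining probability ends the episode safely. This is a valid model because $\eta\le1/2$.

Stop is always feasible, so $V_H\le\eta$ everywhere. At a relay, therefore, go has risk at most $\eta/2$. It is the best action there, and the gap is at least $c_0$. For a non-leaf $v$ we obtain

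$$Q_H(v,\mathrm{go})=\eta+\frac14\sum_yp_x(y)\Big(\overline V_{H,y}-\frac{\eta-\delta(y)}2\Big),\tag{8}$$

where $\overline V_{H,y}$ is the average of $V_H$ over the children of $v$ of type $y$.

*Step 3: the labels.* Define $\rho(x)$ by

$$\frac{\rho(x)}8\sum_yp_x(y)\kappa(x,y)(\eta-\delta(y))=\delta(x).\tag{9}$$

By (7) and $\eta-\delta(y)\ge\eta/2$, we have $0<\rho(x)\le1$.

Choose the root label uniformly. Given the label of a node $v$ of type $x$, label its children independently, giving a child of type $y$ the mean $-z_v\rho(x)\kappa(x,y)$.

Let $\mathcal E_M$ be the event that, for every node and child type, the average label is within $M^{-1/3}$ of this mean. There are polynomially many such averages. By Hoeffding's inequality, $\Pr(\mathcal E_M)\to1$ as $M\to\infty$.

Uniformly on $\mathcal E_M$, every node $v$ of type $x$ satisfies

$$Q_H(v,\mathrm{go})=\eta-z_v\delta(x)+o(1).\tag{10}$$

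This is exact at the leaves. If it holds at a child $v'$ of type $y$, then for large $M$

$$V_H(v')=(\eta-\delta(y))(1+z_{v'})/2+o(1).$$

Substituting into (8) and using (9) proves (10) at the parent.

Thus, for large $M$ and on $\mathcal E_M$, the gap at $v$ is at least $\delta(x)/2=c_0d(x)$. The model conforms to $(P,c_0d)$, and its best initial action is go if the root label is $+1$ and stop otherwise.

*Step 4: the information in one call.* Only calls of go at leaves have outcomes whose law depends on the labels. For a given transcript, let $\ell_v$ be the log-likelihood ratio of $z_v=+1$ against $z_v=-1$, based on the outcomes recorded in the subtree of $v$. The factors describing the method's choices cancel from this ratio. Conditional independence of the subtrees gives

$$\ell_v=-\sum_{v'\text{ child of }v}f_{k(v')}(\ell_{v'}),\qquad f_k(\ell)=\ln\frac{1+k\tanh(\ell/2)}{1-k\tanh(\ell/2)},\tag{11}$$

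where $k(v')=\rho(x)\kappa(x,y)$ for a child of type $y$. Writing $\omega=\tanh(\ell/2)$, we have

$$0\le f_k'(\ell)=\frac{k(1-\omega^2)}{1-k^2\omega^2}\le k.$$

One call changes the ratio of a leaf of type $x$ by at most

$$\ln\frac{\eta+\delta(x)}{\eta-\delta(x)}\le\frac{4\delta(x)}\eta=\frac{d(x)}{4(D+1)}\le\frac1{4\sqrt{n(x)}}.$$

The call affects only one child of each ancestor, and $\kappa(x,y)/\sqrt{n(y)}\le1/\sqrt{n(x)}$. By (11), it therefore changes the ratio of the root by at most $\xi=1/(4\sqrt{n(x_0)})$.

Let $\mathbb P_\pm$ be the laws of the transcript given the root label, averaged over the other labels. The increment of the root ratio is the log-ratio of the conditional laws of the next outcome under $\mathbb P_+$ and $\mathbb P_-$.

A log-ratio bounded by $\xi$ gives divergence at most $\xi^2/2$ (cf. [23]). Indeed, if $Z$ is its negative, Hoeffding's lemma gives $0=\ln\mathbb E_+e^Z\le\mathbb E_+Z+\xi^2/2$. The chain rule now yields

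$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le N/(32n(x_0)).$$

By (3), the output disagrees with the root label with probability at least $\frac14e^{-N/(32n(x_0))}$. Take $M$ so large that $\Pr(\mathcal E_M^c)\le\frac1{20}e^{-N/(32n(x_0))}$. Then some labeling in $\mathcal E_M$ satisfies (6). ∎

### 3.3 Sampling efficient recursive selection

To attain (5), a method must pay only the square root of the cost of a later decision. Algorithm 1 does so by letting a rollout survive to its $k$th call with probability $k^{-1/2}$. Its parameter is

$$L=\lceil12\ln(240K(D+1)N^3)\rceil.$$

---

**Algorithm 1** Recursive selection with randomized interruption.

**Rollout**$(s,a)$

1. Call the simulator at $(s,a)$.
2. At each later state, run a fresh copy of Select and call the simulator with the returned action.
3. Return $Y=(\text{discounted return},\text{violation indicator})$ and the number $\tau$ of calls, including all nested calls.

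**Select**$(s)$: for rounds $B=1,2,4,\dots$

1. For each action $a$, repeat the following until at least $LB$ calls have been spent on $a$ in this round.
   - Draw $\zeta\in\{1,\dots,B\}$ with $\Pr(\zeta\ge k)=k^{-1/2}$ for $1\le k\le B$.
   - Run a fresh Rollout$(s,a)$. Abort it, together with everything nested in it, if it requests more than $\zeta$ calls.
   - Record $X=\sqrt\tau\,Y$ if it finishes, and $X=0$ otherwise.
2. Let $J_a$ be the number of records for $a$. Estimate $(Q(s,a),Q_H(s,a))$ by their average, and set $w_a=12L\sqrt B/J_a$.
3. If the estimated array has gap greater than $2\max_aw_a$, return its best action.

---

A rollout that would never finish has $\tau=\infty$. We first analyze one action in one round.

**Lemma 1.** Let $B\le N$. Suppose that $(\tau,Y)$ can be coupled with a vector $Y^*\in[0,1]^2$ so that $\Pr(\tau\le B,\ Y\ne Y^*)\le B^{-1/2}$. Put $R=\mathbb E\sqrt{\tau\wedge B}$. The loop for this action uses at most $(L+1)B$ calls. With probability at least $1-6LNe^{-L/6}$, its average $\overline X$ and radius $w$ satisfy

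$$\|\overline X-\mathbb EY^*\|_\infty\le w\le48R/\sqrt B.\tag{12}$$

*Proof.* Each record costs $\tau\wedge\zeta\in[1,B]$ calls. This gives the bound on the total cost, and also $J\le LB$ for the number $J$ of records. The expected cost of one record is

$$\mathbb E\sum_{k\le\tau\wedge B}k^{-1/2}\in[R,2R].$$

Each coordinate of $X$ lies in $[0,\sqrt B]$ and has second moment at most $R$. Moreover, $\mathbb EX=\mathbb E[Y;\tau\le B]$. Since $1\le R\le\sqrt B$ and $\Pr(\tau>B)\le R/\sqrt B$,

$$\|\mathbb EX-\mathbb EY^*\|_\infty\le2R/\sqrt B.\tag{13}$$

Extend the records to an infinite i.i.d. sequence, and divide their costs by $B$. The first $\lfloor LB/(4R)\rfloor$ scaled costs have expected sum at most $L/2$. The first $\lceil2LB/R\rceil$ have expected sum at least $2L$. By the multiplicative Chernoff bounds,

$$LB/(4R)<J\le3LB/R\tag{14}$$

except with probability $e^{-L/6}+e^{-L/4}$.

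Fix an integer $j$ with $LB/(4R)<j\le LB$. By Bernstein's inequality, a coordinate of the average of the first $j$ records deviates from its mean by more than $2R/\sqrt B$ with probability at most

$$2\exp\Big(-\frac{4jR^2/B}{2R+4R/3}\Big)\le2e^{-3L/10}.$$

A union bound over $j$ and the two coordinates brings the total failure probability to at most $6LNe^{-L/6}$. Outside these events, the error is at most $4R/\sqrt B$ by (13). By (14), $4R/\sqrt B\le w\le48R/\sqrt B$. ∎

**Theorem 2.** Let $\lambda=1/400$, and let the model conform to any profile $(P,d)$. If

$$N\ge(5KL)^{D+1}\,n_\lambda(x_0),\tag{15}$$

then Select$(s_0)$ returns $b(s_0)$ within $N$ calls with probability at least $7/8$. A majority vote of $k$ independent runs, each cut off after $N$ calls, has $1-\mathrm{PCS}\le e^{-k/4}$.

*Proof.* In this proof, $n(s)$ means $n_\lambda(\varphi(s))$, and $F_s$ means the function in (4) for type $\varphi(s)$ and the budgets $n_\lambda$. Put

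$$\beta=\frac1{8(D+1)N},\qquad T_t=(5KL)^{D+1-t}.$$

Let $\tau(s)$ be the number of calls made by Select$(s)$. We prove by backward induction that, for each $s\in\mathcal S_t$, the following statements hold together with probability at least $1-\beta$.

1. If $\tau(s)\le N$, the returned action is $b(s)$.
2. If $T_tn(s)\le N$, then $\tau(s)\le T_tn(s)$.

Assume this for all later stages, which is vacuous when $t=D$. Write $T=T_{t+1}\ge1$, and fix an action $a$ and a round $B\le N$.

Generate a trajectory that starts with $(s,a)$ and then follows $b$. Let $Y^*$ be its return and violation indicator, so that $\mathbb EY^*=(Q(s,a),Q_H(s,a))$. Attach an independent run of Select to each later state $s_u$. Couple the rollout to this trajectory for as long as these runs return $b(s_u)$.

With probability at least $1-D\beta$, all attached runs satisfy statements 1 and 2. On this event there are two cases.

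- All runs finish within $N$ calls. Then $Y=Y^*$ and $\tau\le1+2\sum_u\tau(s_u)$.
- Some run takes more than $N$ calls. Then $\tau>N$, and $Tn(s_u)>N$ at the state of that run.

In both cases, $\tau\le B$ implies $Y=Y^*$, and

$$\tau\wedge B\le1+2\sum_{u>t}\big(Tn(s_u)\wedge B\big).$$

Since $D\beta\le B^{-1/2}$, Lemma 1 applies, with

$$R\le2+\sqrt2\,\mathbb E\sum_{u>t}\sqrt{Tn(s_u)\wedge B}\le2\sqrt B\,F_s(B/T).\tag{16}$$

The last step uses conformity. By backward induction, the expected sum of a nonnegative function of the types along the trajectory is at most its maximum over the policies of the profile.

Regard all rounds $B\le N$ as generated in advance. There are at most $N$ of them. Hence (12) holds for every action in all these rounds, except with probability

$$6KLN^2e^{-L/6}\le30KN^2e^{-L/12}\le\beta.$$

Assume that it does. A round completed within $N$ calls has $B\le N$, so property (S), applied to the estimated array, proves statement 1.

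For statement 2, let $B$ be the first power of two with $B\ge Tn(s)$. Then $B<2Tn(s)\le N$. By (12) and (16), in this round

$$\max_aw_a\le96F_s(B/T)\le96\lambda\Delta(s)<\Delta(s)/4.$$

By (S), the stopping test succeeds no later than this round. The total cost is at most $2BK(L+1)\le5KLTn(s)=T_tn(s)$, which closes the induction.

The case $t=0$ gives the first assertion. Hoeffding's inequality bounds the error of the vote by $\exp(-2k(3/8)^2)\le e^{-k/4}$. ∎

Theorems 1 and 2 use the same equation. For a finite profile with $0<d\le c_0$, consider the least budget that guarantees $\mathrm{PCS}\ge7/8$ on all conforming models. It is at least $n_{1/c_0}(x_0)$, and at most $n_{1/400}(x_0)$ times a polylogarithmic factor.

### 3.4 Complexity analysis under a margin condition

For $\alpha>0$, let $\mathcal C(\varepsilon,\theta,\alpha)$ be the class of models with $\Delta(s_0)\ge\varepsilon$ in which every policy satisfies

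$$\Pr\{s_t\ne\partial,\ \Delta(s_t)\le\xi\}\le(\xi/\theta)^\alpha\qquad(\xi>0,\ 1\le t\le D).\tag{17}$$

Bounded gap densities correspond to $\alpha=1$. Let $N^*(\nu)$ be the least budget with which one method achieves $1-\mathrm{PCS}\le\nu$ on the whole class.

**Theorem 3.** Put $m=\lfloor\alpha\rfloor+1$, $\Gamma=2m(1+1/\alpha)^{D-m}$, and

$$\Psi=\begin{cases}\varepsilon^{-2}\theta^{-2D},&D\le\alpha,\\[2pt](\theta\varepsilon^{1/\alpha})^{-\Gamma},&D>\alpha.\end{cases}\tag{18}$$

There are constants $c,C>0$, depending only on $D,K,\alpha,\eta$, such that for $0<\varepsilon,\theta\le c_0$ and $0<\nu\le1/8$,

$$c\,\Psi\ln(1/\nu)\le N^*(\nu)\le C\,\Psi(\ln\Psi)^C\ln(1/\nu).\tag{19}$$

*Proof.* *Lower bound.* Put $\varepsilon'=\varepsilon/c_0$ and $\theta'=\theta/c_0$. Use a profile with one type $x_t$ per stage, and let $q_t$ be the probability of moving from $x_t$ to $x_{t+1}$. With $p_t=q_0\cdots q_{t-1}$, assign the gaps

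$$d_0=\varepsilon',\qquad d_t=\theta'p_t^{1/\alpha}\quad(t\ge1).$$

A model conforming to $(P,c_0d)$ reaches stage $t\ge1$ with probability at most $p_t$, and has gap at least $\theta p_t^{1/\alpha}$ there. It therefore belongs to $\mathcal C(\varepsilon,\theta,\alpha)$.

We have $n(x_D)=d_D^{-2}$. Whenever $q_t\ge d_t$,

$$n(x_t)\ge(q_t/d_t)^2\,n(x_{t+1}),\tag{20}$$

because $F_{x_t}$ exceeds $d_t$ when evaluated at the right-hand side.

If $D\le\alpha$, take every $q_t=1$. Then (20) gives $n(x_0)\ge(\varepsilon')^{-2}(\theta')^{-2D}$.

If $D>\alpha$, put $t_*=D-m+1\ge1$. Take $q_t=d_t$ for $t<t_*$ and $q_t=1$ afterward. Then

$$d_1=\theta'(\varepsilon')^{1/\alpha},\qquad d_{t+1}=d_t^{1+1/\alpha}\quad(1\le t<t_*),$$

and the last $m$ gaps all equal $d_{t_*}$. By (20), $n(x_0)\ge d_{t_*}^{-2m}=d_1^{-\Gamma}$.

In both cases $n(x_0)\ge c\Psi$. Theorem 1 gives $N^*(\nu)\ge32n(x_0)\ln(1/(5\nu))$, which proves the lower bound.

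*Upper bound.* Take a model in the class, with its own profile and the budgets $n=n_\lambda$, where $\lambda=1/400$. Fix $B\ge1$ and put

$$g(s)=\min\{1,\sqrt{n(s)/B}\},\qquad W(s)=\min\{\sqrt B,\ 1/(\lambda\Delta(s))\}.$$

We first check that

$$g(s)\le W(s)F_s(B).\tag{21}$$

The bound $g(s)\le\sqrt BF_s(B)$ is immediate. If $n(s)>B$, then $F_s(B)>\lambda\Delta(s)$. If $n(s)\le B$, then

$$\lambda\Delta(s)\sqrt{n(s)}=\sqrt{n(s)}F_s(n(s))\le\sqrt BF_s(B).$$

Together these prove (21).

Now run the uniformly random policy, and write $G_t=g(s_t)$, $W_t=W(s_t)$ and $\Phi_t=F_{s_t}(B)$. The law of the subsequent states under any policy is at most $K^D$ times their law under the uniform policy. Thus

$$G_t\le\min\{1,W_t\Phi_t\},\qquad\Phi_t\le B^{-1/2}+K^D\sum_{u>t}\mathbb E[G_u\mid s_t].\tag{22}$$

Write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for all $p>0$. Integrating the tail bound (17) up to $\sqrt B$ gives, for $t\ge1$,

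$$\|W_t\|_\alpha\le A/C_1,\qquad C_1=1+DK^D,\qquad A=\frac{C_1(1+\alpha\ln B)^{1/\alpha}}{\lambda\theta}\ge1.$$

We claim that

$$\|G_{D+1-j}\|_{\alpha/j}\le A^jB^{-1/2}\qquad(1\le j\le\min\{m,D\}).\tag{23}$$

For $j=1$, this follows from $\Phi_D\le B^{-1/2}$. For $j\ge2$, the exponent $p=\alpha/(j-1)$ is at least 1. Minkowski's inequality, conditional Jensen's inequality and the earlier cases give

$$\|\Phi_{D+1-j}\|_p\le C_1A^{j-1}B^{-1/2}.$$

Hölder's inequality, with $j/\alpha=1/\alpha+1/p$, then proves (23).

If $D\le\alpha$, all the exponents in (23) are at least 1. Hence

$$\Phi_0\le C_1A^DB^{-1/2}.\tag{24}$$

If $D>\alpha$, define $e_m=B^{-1/(2m)}$ and $e_{j+1}=e_j^{\alpha/(1+\alpha)}\ge e_j$. We show that, for $m\le j\le D$,

$$\max\{B^{-1/2},\mathbb EG_D,\dots,\mathbb EG_{D+1-j}\}\le(Ae_j)^\alpha.\tag{25}$$

Let $j=m$. By (23), every term except the last is at most $\min\{1,(Ae_m)^m\}\le(Ae_m)^\alpha$. For the last term, $0\le G\le1$ and $\alpha/m<1$ give

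$$\mathbb EG_{D+1-m}\le\mathbb EG_{D+1-m}^{\alpha/m}\le(Ae_m)^\alpha.$$

Suppose that (25) holds for some $j<D$, and put $p=\alpha/(1+\alpha)$. By (22) and Hölder's inequality,

$$\mathbb EG_{D-j}\le\mathbb E(W_{D-j}\Phi_{D-j})^p\le\big(\|W_{D-j}\|_\alpha\,\mathbb E\Phi_{D-j}\big)^p\le\big(A(Ae_j)^\alpha\big)^p=(Ae_{j+1})^\alpha.$$

This proves (25). Since $e_D=B^{-1/\Gamma}$, we obtain

$$\Phi_0\le C_1(AB^{-1/\Gamma})^\alpha.\tag{26}$$

We have $n(s_0)\le B$ as soon as $\Phi_0\le\lambda\varepsilon$. By (24) and (26), it suffices that $B\ge C'\Psi(1+\ln B)^{C'}$ for a suitable constant $C'$. Therefore $n(s_0)\le C''\Psi(\ln\Psi)^{C''}$ throughout the class. Theorem 2, with $k=\lceil4\ln(1/\nu)\rceil$, gives the upper bound. ∎

For fixed $\theta$, the exponent of $1/\varepsilon$ is 2 when $D\le\alpha$. Otherwise it is $\Gamma/\alpha$, which exceeds 2. Table 1 lists some values.

**Table 1** Optimal exponent of $1/\varepsilon$ in Theorem 3.

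| | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D=5$ |
|---|---|---|---|---|---|
| $\alpha=1/2$ | 4 | 12 | 36 | 108 | 324 |
| $\alpha=1$ | 2 | 4 | 8 | 16 | 32 |
| $\alpha=2$ | 2 | 2 | 3 | 4.5 | 6.75 |
| $\alpha=4$ | 2 | 2 | 2 | 2 | 2.5 |

The construction with $q_t=1$ and $\varepsilon=\theta$ has every gap at least $\theta$. Suppose that a policy always takes the best action of some array within $\theta/3$ of its own values. By (S) and backward induction, it coincides with $b$ on these models. The lower bound of order $\theta^{-2(D+1)}$ therefore also holds for finding the initial action of such an approximate policy. The geometric growth of the exponent, in contrast, is proved only for the exact recursion (1)–(2).

## 4 An explicit example

The models in Theorem 1 are tuned to $\eta$, so one might hope to avoid them by moving the threshold. The next example is hard on a whole interval, which contains the value 10% used in [4]. Its bounds are analytic, and we report no simulation experiments.

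**Theorem 4.** For every $D\ge1$, there are two models $\mathsf M_+$ and $\mathsf M_-$ with two actions, not depending on $\eta$, with the following properties. For every $\eta\in[0.08,0.12]$, both belong to $\mathcal C(1/100,1/125,1)$, and their best initial actions differ. Every method with budget $N$ has, on at least one of them,

$$1-\mathrm{PCS}\ge\frac14\exp\Big(-\frac N{13}\,(3/10)^{2^D}\Big).\tag{27}$$

*Proof.* Put $q_t=(3/10)^{2^t}$ and $a_t=q_t/30\le0.01$. There are chain states $v_0=s_0,v_1,\dots,v_{D-1}$. Each stage $1,\dots,D$ also has auxiliary states $y\in[0.08,0.12]$.

Stop ends the episode safely with no reward. At an auxiliary state $y$, go violates the constraint with probability $y$ and ends the episode in either case. At $v_t$, for $t<D-1$, go has four possible outcomes:

- a violation, with probability $0.08-a_t$;
- an auxiliary state, with sub-probability density $1/y$ and total mass $\ln1.5<0.41$;
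- the state $v_{t+1}$, with probability $q_t$;
- a safe end, with the remaining probability.

At $v_{D-1}$ there is no next chain state, and the violation probability is $0.08\mp a_{D-1}$ in $\mathsf M_\pm$.

A reward of 1 is paid whenever go ends the episode, with or without a violation. Thus $Q(s,\mathrm{go})\ge0.29$ everywhere, and go is best exactly when it is feasible.

At an auxiliary state, $V_H(y)=y\,\mathbf 1\{y\le\eta\}$. These states therefore contribute

$$\int_{0.08}^\eta y\,\frac{dy}y=\eta-0.08$$

to the risk of each chain state. Consequently,

$$Q_H(v_{D-1},\mathrm{go})=\eta\mp a_{D-1},\qquad Q_H(v_t,\mathrm{go})=\eta-a_t+30a_tV_H(v_{t+1})\quad(t<D-1).$$

If go is infeasible at $v_{t+1}$, its risk at $v_t$ is $\eta-a_t$. If go is feasible at $v_{t+1}$, then $V_H(v_{t+1})=\eta-a_{t+1}\ge0.07$, and its risk at $v_t$ exceeds $\eta+a_t$.

The best action thus alternates along the chain, and it differs between the two models at every chain state. Also, $\Delta(v_t)\ge a_t$, so the initial gap is at least $1/100$.

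Any policy reaches $v_t$ with probability at most $q_0\cdots q_{t-1}=100a_t$. For $\xi<1/125$, the chain therefore contributes at most $100\xi$ to the probability in (17). The auxiliary states have density at most $1/0.08$ and contribute at most $25\xi$. This proves (17), since it is trivial for larger $\xi$.

The two simulators differ only at $(v_{D-1},\mathrm{go})$. There, the probabilities of a violation and of a safe end differ by $2a_{D-1}$, and are at least $0.07$ and $0.5$, respectively. Bounding the divergence by the chi-square divergence, one call contributes at most

$$4a_{D-1}^2\Big(\frac1{0.07}+\frac1{0.5}\Big)<66a_{D-1}^2<\frac1{13}(3/10)^{2^D}.$$

The chain rule and (3) give (27). ∎

By (27), $\mathrm{PCS}\ge7/8$ on both models requires $N\ge9(10/3)^{2^D}$. For seven stages ($D=6$), this exceeds $10^{34}$, although the initial gap is at least 1%.

Under any fixed policy, the episode laws of the two models differ in total variation by at most

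$$100a_{D-1}\cdot2a_{D-1}=\tfrac29(3/10)^{2^D}.$$

Every policy therefore has almost the same return and risk in both models. The difficulty is created by applying the threshold again at each state.

## 5 Conclusion

We studied statewise best feasible action selection with a fixed finite horizon, bounded returns and a restartable simulator. For finite profiles, the budget equation (5) describes the worst-case cost up to logarithmic factors and a constant rescaling of the gaps. Under a fixed margin condition, the near-Monte Carlo rate survives for $\lfloor\alpha\rfloor$ later decisions and no more. Beyond that depth, Theorem 3 gives the optimal exponent, which no allocation rule or estimator can improve on the class considered.

These results leave the one-step allocation problem of [4] unchanged. They bound what any refinement of it can achieve over an episode. The exact logarithmic factors, and the gains available from a bounded state space or from structured function approximation, remain open.
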